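\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}

\title{List-Decodable Mean Estimation Must Iterate:\\ A Lower Bound on the Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multifilter of Diakonikolas, Kane and Kongsgaard list-decodes the mean of a bounded covariance distribution on $\R^d$ from data with an $\alpha$-fraction of inliers. It sweeps over the data repeatedly while keeping a small state. We show that no algorithm can avoid this repetition. Fix $\gamma\in(0,1)$ and let $d^{-\gamma/1000}\le\alpha\le0.99$. Any algorithm that has $d^{2-\gamma}$ bits of memory and achieves error $\Delta/\sqrt{\alpha}$, $\Delta\ge1$, on adversarially ordered data must make
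\[
\Omega\Bigl(\frac{\log d}{\Delta^2\log(2\Delta/\alpha)}\Bigr)
\]
passes. The bound is unconditional. It holds however large the sample is, and for lists of exponential size. Even with $1\%$ outliers, dimension-free error requires $\Omega(\log d)$ passes. The exponent $2$ in the memory bound is best possible. The main technical ingredient is a multi-pass bound on what can be learned about a hidden non-Gaussian direction, valid even when the distribution in that direction is far from Gaussian.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A mean estimator is robust if it stays accurate when an adversary supplies part of its input. For a small fraction of outliers, efficient robust estimators in high dimensions were first given in~\cite{DKKLMS16,LRV16}. If the fraction $\alpha$ of genuine points is below $1/2$, no single answer can be guaranteed to be accurate, and one asks for a list that contains an accurate answer~\cite{BBV08}. For inliers with covariance at most $I$, the work~\cite{CSV17} achieved error $\tilde O(\alpha^{-1/2})$ by convex programming, and~\cite{DKS18} showed that the optimal error is $\Theta(\alpha^{-1/2})$.

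Diakonikolas, Kane and Kongsgaard~\cite{DKK20} replaced convex programming by an iterative \emph{multifilter} with error $O(\log(1/\alpha)/\sqrt\alpha)$. It finds a direction of large variance by power iteration, reweights or splits the $n$ points along this direction, and recurses. Between sweeps over the data it needs only weights on the points and a few vectors. They bounded the depth of the recursion by $n$, expected far fewer iterations on typical inputs, and set running time $\tilde O(nd)$ as the goal. Faster algorithms appear in~\cite{CMY20,DKKLT21,DKKLT22}. In particular, the multifilter of~\cite{DKKLT22} has polylogarithmic depth and uses polylogarithmically many matrix-vector products at each node.

In all of these fast algorithms, the number of sweeps grows with the dimension. \emph{We ask whether some algorithm with a small state, spectral or not, can remove this dependence.} Lower bounds for eigenvector computation do not settle the question. An estimator need not compute an eigenvector, and within one sweep it may update its state nonlinearly after every point.

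\subsection{Our Contributions}

We use a model that limits only memory and the number of passes.

\begin{definition}[Multi-Pass List-Decodable Mean Estimation]\label{def:model}
Let $D$ be a distribution on $\R^d$ with mean $\mu$ and covariance $\Sigma\preceq I$. A \emph{legal input} is formed by an adversary who sees $\lceil\alpha n\rceil$ i.i.d.\ samples from $D$, adds arbitrary points for a total of $n$, and orders them. A \emph{$p$-pass algorithm with $S$ bits of memory} reads this sequence $p$ times. After each point it replaces its $S$-bit state by an arbitrary measurable function of the state, the point, the time, and a free random string. It outputs a list of vectors determined by its final state and the random string. It has \emph{error $\rho$} if, for every $D$ and every adversary, with probability at least $1/10$ some vector in the list is within $\ell_2$-distance $\rho$ of $\mu$.
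\end{definition}

\begin{theorem}[Main Lower Bound]\label{thm:intro}
For every $\gamma\in(0,1)$ there are $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $d^{-\gamma/1000}\le\alpha\le0.99$, $\Delta\ge1$ and $n\ge d/\alpha$. If a $p$-pass algorithm with at most $d^{2-\gamma}$ bits of memory outputs at most $e^{d/4}$ vectors and has error $\Delta/\sqrt\alpha$, then
\[
p\ \ge\ \frac{c\,\log d}{\Delta^2\,\log(2\Delta/\alpha)}\;.
\]
\end{theorem}

\paragraph{Discussion}
The optimal error $O(\alpha^{-1/2})$ thus requires $\Omega(\log d/\log(2/\alpha))$ passes, which is unbounded whenever $\alpha=d^{-o(1)}$. The error of~\cite{DKK20} requires $\Omega(\log d/\log^3(2/\alpha))$ passes. For fixed $\alpha$, an algorithm in this model with dimension-free error must read $\Omega(nd\log d)$ numbers, and one with $O(1)$ passes has error $\Omega(\sqrt{\log d/\log\log d})$.

The memory bound is nearly sharp. With room for $O(d^2/\alpha)$ numbers, one pass suffices: store a uniform subsample of $O(d/\alpha)$ points and run an offline algorithm on it.

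The theorem uses adversarial order, and it is not a time lower bound for algorithms with random access. We also do not prove a matching upper bound on $p$. The nodes at one level of a multifilter can share their passes, so in view of~\cite{DKKLT22} one should not expect a lower bound that is more than polylogarithmic.

\paragraph{Technical Overview}
The hard input has $B=\Theta(\Delta^2)$ \emph{epochs}. The points of epoch $i$ lie in a random subspace $V_i$ of dimension about $d/B$, and all these subspaces contain a hidden unit vector $u$. Within an epoch, the points have the mean and covariance of a spherical Gaussian on $V_i$ with variance $\Theta(B)$. Along $u$, however, they form two tight clusters. One of them contains the inliers and lies at distance $\Theta(\sqrt{B/\alpha})$ from the origin. Since the subspace changes between epochs, the inliers as a whole have covariance at most $I$.

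An algorithm can try to find $u$ by intersecting the subspaces, or by finding the non-Gaussian direction within an epoch. We measure both kinds of progress by log-likelihood ratios of the sequence of memory states. Starting from a bound of $d^{1-\Omega(\gamma)}$, we show that reading one epoch multiplies the progress by at most $O(B^2/\alpha)$. Finding $u$ requires progress $\Omega(d)$, and the theorem follows.

The first kind of progress is controlled by a short geometric lemma. The second is harder. A single epoch may determine $u$, so we cannot hand it to one party in a communication game. We must cut it into many small blocks, and then we cannot afford to lose even a constant factor per block. We show that the log-likelihood ratio contributed by a block is bounded in terms of a single vector $m$, an estimate of $u$. Points with a small projection on $m$ contribute almost nothing, because two moments match those of a Gaussian. The few points with a large projection do contribute. However, they yield a vector correlated with $u$, and producing such a vector costs strictly more log-likelihood than they contribute. This excludes a whole range of values for the progress, and no single block is large enough to jump across that range.

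\paragraph{Related Work}
We know of no earlier lower bound on passes for robust or list-decodable mean estimation. For a small constant fraction of outliers,~\cite{DKPP22} gives a one-pass algorithm with near-linear memory, using $\tilde O(d^2)$ i.i.d.\ samples from the corrupted distribution. Theorem~\ref{thm:intro} rules out such a result for adversarial order at any sample size.

The closest lower bounds concern other problems. For PCA,~\cite{SER18} proves that $\Omega(\log d)$ matrix-vector queries are needed, by showing that information about a planted vector grows at most geometrically. We follow that outline, but for arbitrary algorithms with bounded memory. Price and Xun~\cite{PX24} show that one-pass PCA on adversarial streams cannot reach error $o(1)$ in space $o(d^2)$ when the eigenvalue ratio is constant. Dudeja and Hsu~\cite{DH24} use communication complexity to prove multi-pass lower bounds for non-Gaussian component analysis, in a regime where the signal vanishes polynomially with $d$.

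Three ingredients have known origins. Hiding a direction by matching moments is from~\cite{DKS17,DKS18}. Lemma~\ref{lem:sampling} is a one-sided relative of the sampling theorem of Klartag and Regev~\cite{KR11}. Lemma~\ref{lem:cells} is an elementary form of the pinning lemma~\cite{RT12,Eld20}. We prove both lemmas in the form we need.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are natural and $x^+=\max(x,0)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_U$ for the orthogonal projection onto $U$. The uniform probability measures on the unit spheres of $\R^d$ and of a subspace $V$ are $\sigma$ and $\sigma_V$. The standard Gaussian density, in any dimension, is $\varphi$. Throughout, $\gamma$ is fixed, $d$ is sufficiently large in terms of $\gamma$, and asymptotic notation is uniform in the other parameters.

\begin{fact}[{\cite[Theorem II.13]{DS01}}]\label{fact:gauss}
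Let $G$ be an $l\times l'$ standard Gaussian matrix with $l\ge l'$, and let $x\ge0$. Its largest singular value exceeds $\sqrt l+\sqrt{l'}+x$ with probability at most $e^{-x^2/2}$. Its smallest singular value is below $\sqrt l-\sqrt{l'}-x$ with probability at most $e^{-x^2/2}$.
\end{fact}

\begin{fact}\label{fact:cap}
Let $\dim V=N$ and $w\sim\sigma_V$. For a unit vector $\omega\in V$, a subspace $U\subseteq V$ of dimension $l$, and $x\ge 0$,
\[
\Pr[\omega\cdot w\ge x]\le e^{-Nx^2/2},\qquad
\E\, e^{N(\omega\cdot w)^2/2}\le N+1,\qquad
\Pr[\|P_Uw\|^2\ge x]\le5^le^{-Nx/8}.
\]
\end{fact}

The first inequality is the standard bound for spherical caps~\cite{Tko12}. The second follows by integrating it, and the third by a union bound over a $1/2$-net of the unit sphere of $U$.

\section{Construction and Analysis}

Section~\ref{sec:setup} defines the hard input and deduces Theorem~\ref{thm:intro} from a statement about it. Section~\ref{sec:pot} introduces the two measures of progress. We bound them in Sections~\ref{sec:across} and~\ref{sec:within}, and combine the bounds in Section~\ref{sec:final}.

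\subsection{Setup and Main Theorem}\label{sec:setup}

Let $z=d^{\gamma/1000}$ and $1/z\le\alpha\le0.99$. For an integer $B\ge16$, put
\[
N=\lfloor d/B\rfloor,\qquad \beta=1.005\,\alpha,\qquad k=\frac1{\beta(1-\beta)}\;.
\]
Note that $4\le k\le200/\alpha\le200z$. Let $\zeta$ equal $\sqrt{(1-\beta)/\beta}$ with probability $\beta$, and $-\sqrt{\beta/(1-\beta)}$ otherwise. A \emph{label} is a copy of $\sqrt{1-1/B}\,\zeta+g/\sqrt B$, where $g$ is an independent standard Gaussian. Labels have mean $0$ and variance $1$.

\begin{definition}[Hard stream]
Draw $u\sim\sigma$. Given $u$, draw $V_1,\dots,V_B$ independently and uniformly among the $N$-dimensional subspaces containing $u$. The \emph{hard stream} has $n$ rows, divided into $B$ consecutive \emph{epochs} whose sizes differ by at most one. Given $u$ and the subspaces, the rows are independent. Each row of epoch $i$ is $\xi u+g'$, where $\xi$ is a label and $g'$ is an independent standard Gaussian vector in $V_i\cap u^\perp$.
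\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that $d\le n\le dz^2$, $p\ge1$, and
\begin{equation}\label{eq:budget}
(400kB^2)^{pB}\le z^6 .
\end{equation}
Let a $p$-pass algorithm with at most $d^{2-\gamma}$ bits of memory read the hard stream and output at most $e^{d/4}$ unit vectors. The probability that one of them has inner product at least $\sqrt3/2$ with $u$ is $o(1)$.
\end{theorem}

We assume \eqref{eq:budget} from now on. It implies $pB\le\log d$, and hence $16\le d/N\le1.02B$. The next lemma, proved in Appendix~\ref{app}, turns the hard stream into a legal input of any size.

\begin{lemma}\label{lem:legal}
For every $n\ge d/\alpha$ there are an integer $n'\le n$ in $[d,dz^2]$ and a number $R\ge\sqrt{B/\alpha}/400$ with the following property. Take the hard stream with $n'$ rows, multiply it by $\sqrt B/26$, repeat each row $\lfloor n/n'\rfloor$ times consecutively, and pad with zero vectors to length $n$. The result can be coupled with a legal input for a random distribution $D$ so that, with probability $1-o(1)$, the two are equal and the mean of $D$ is within distance $1$ of $Ru$.
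\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Let $B=\lceil(1600\Delta)^2\rceil$, so that $B\log(400kB^2)=O(\Delta^2\log(2\Delta/\alpha))$. If the claimed bound on $p$ fails and $c$ is small enough, then \eqref{eq:budget} holds. Running the algorithm on the input of Lemma~\ref{lem:legal} gives a $p$-pass algorithm for the hard stream with the same memory. With probability at least $1/10-o(1)$, one of its outputs $\hat\mu$ satisfies $\|\hat\mu-Ru\|\le\Delta/\sqrt\alpha+1\le R/2$. The angle between $\hat\mu$ and $u$ is then at most $\pi/6$. Normalizing the outputs contradicts Theorem~\ref{thm:main}.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. We use the parameters
\[
J=\lceil z^{50}\rceil,\qquad \delta=z^{-5},\qquad \epsilon=z^{-125},\qquad \kappa=\epsilon d,\qquad s_0=dz^{-46},\qquad M=d^2z^{-949}.
\]
The exponents are not optimized. Note that $z^{1000}<d$, $J\kappa=o(s_0)$ and $M\ge d^{1.05}$.

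Let $\psi$ be the density of a label $\xi$, and let $\Lambda(x)=\log\E e^{x\xi}$. The two values of $\zeta$ differ by $\sqrt k$. Every exponential tilt of $\zeta$ therefore has variance at most $k/4$ and third central moment at most $k^{3/2}$ in absolute value. By Taylor's theorem,
\begin{equation}\label{eq:mgf}
\Lambda(x)\le kx^2/8,\qquad \Lambda(x)\le x^2/2+k^{3/2}|x|^3/6 .
\end{equation}
Completing the square gives
\begin{equation}\label{eq:ratio}
0<\frac{\psi(x)}{\varphi(x)}=\sqrt B\;\E\exp\Bigl(\frac{\zeta^2}2-\frac B2\bigl(\zeta-\sqrt{1-1/B}\,x\bigr)^2\Bigr)\le\sqrt B\,e^{k/2}.
\end{equation}

Divide each epoch into $J$ consecutive \emph{blocks} of at most $dz^{-48}$ rows. Let $Y_{i,b}$ be the matrix of rows in block $b$ of epoch $i$. The vector of its labels is $Y_{i,b}u$.

\begin{definition}[Regular stream]
The stream is \emph{regular} if the following hold in every epoch.
\begin{enumerate}
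\item[(R1)] The matrix of all rows of the epoch has norm at most $3z\sqrt d$.
\item[(R2)] Every matrix formed by at most $dz^{-22}$ of these rows has squared norm at most $(1+1/k)N$. In particular, every block has norm at most $2\sqrt N$.
\item[(R3)] Every block $Y$, with $n_b$ rows, has $\|Yu\|^2\ge n_b-\kappa$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
The hard stream is regular with probability $1-o(1)$.
\end{lemma}

This lemma is also proved in Appendix~\ref{app}.

\subsection{Two Measures of Progress}\label{sec:pot}

Fix the algorithm's random string. A \emph{step} is the reading of one block, so there are $pBJ$ steps. The \emph{transcript} at time $t$ is the sequence of states after the first $t$ steps. It takes at most $e^M$ values.

For a value $\Pi$ of the transcript, let $A_{i,b}=A_{i,b}(\Pi)$ be the set of matrices that, at each step so far on block $(i,b)$, lead from the recorded incoming state to the recorded outgoing state. The transcript equals $\Pi$ if and only if $Y_{i,b}\in A_{i,b}(\Pi)$ for all $i,b$. As time passes, $A_{i,b}$ changes only when block $(i,b)$ is read.

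Let $\Gamma_V$ be the law of a block whose rows are independent standard Gaussians in $V$. Given $u$ and $V_i=V$, a block $Y$ of epoch $i$ has density
\[
\ell_u(Y)=\prod_{\text{rows }y\text{ of }Y}\frac{\psi(y\cdot u)}{\varphi(y\cdot u)}
\]
with respect to $\Gamma_V$. By \eqref{eq:ratio}, $0<\ell_u\le e^{s_0}$. For a set $A$ of blocks, define the likelihood ratio
\[
L_V(u,A)=\E_{Y\sim\Gamma_V}[\ell_u(Y)\mid Y\in A]\ \le\ e^{s_0}.
\]
We write $\E_V$ for the average over a uniform $N$-dimensional subspace, and $\E_{V\ni u}$ for the average over those containing $u$. Put $f_i(V)=\prod_b\Gamma_V(A_{i,b})$ and $\bar f_i=\E_Vf_i(V)$. Our two measures of progress are
\[
F_i=\sum_{b=1}^J\bigl(\log L_{V_i}(u,A_{i,b})\bigr)^+,
\qquad
H_i=\log\frac{\E_{V\ni u}f_i(V)}{\bar f_i}\;.
\]
The first accounts for the labels of epoch $i$, and the second for its subspace. Outcomes for which a denominator vanishes have probability zero. We omit them here and in the sums below.

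Both quantities start at $0$ and change only while epoch $i$ is being read. One step increases $F_i$ by at most $s_0$. Call epoch $i$ \emph{$s$-quiet} if $F_i\le s$ and $H_i\le s$. Let $\Q_i(s)$ be the event that all epochs other than $i$ are $s$-quiet. The next lemma says that quiet epochs can be treated as independent of $u$, at a bounded cost.

\begin{lemma}\label{lem:change}
Fix a time and $s\ge0$, and let $\Pi$ be the transcript at that time.
\begin{enumerate}
\item[(a)] For every $i$ and $V$, the numbers $q_V(\Pi)=f_i(V)\prod_{i'\ne i}\bar f_{i'}$ sum to $1$ over $\Pi$. For every nonnegative function $\Phi$ of $(V_i,u,\Pi,Y_{i,1},\dots,Y_{i,J})$,
\[
\E[\one_{\Q_i(s)}\Phi]\le e^{2Bs}\,\E_V\sum_\Pi q_V(\Pi)\;\E\Bigl[\Phi(V,u,\Pi,Y_1,\dots,Y_J)\prod_b\ell_u(Y_b)\Bigr].
\]
In the inner expectation, $u\sim\sigma_V$ and the $Y_b\sim\Gamma_V(\cdot\mid A_{i,b})$ are all independent.
\item[(b)] For any subsets $C_\Pi$ of the sphere, the probability that all epochs are $s$-quiet and $u\in C_\Pi$ is at most $e^{2Bs}\max_\Pi\sigma(C_\Pi)$.
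\end{enumerate}
\end{lemma}

\begin{proof}
The function $q_V$ is the law of the transcript when $V_i=V$, the other subspaces are independent and uniform, and all rows are standard Gaussians in their subspaces. So it sums to $1$, and so does its average $\prod_{i'}\bar f_{i'}$.

Fix $u$ and a value $\Pi$. Given $u$, the epochs are independent. The probability that the blocks of epoch $i'$ lie in the sets $A_{i',b}(\Pi)$, and that this epoch is $s$-quiet for $\Pi$, is at most
\[
\one\{H_{i'}\le s\}\;\E_{V_{i'}\ni u}\bigl[f_{i'}(V_{i'})\,e^{F_{i'}}\,\one\{F_{i'}\le s\}\bigr]\le e^{2s}\bar f_{i'} .
\]
Multiplying over all $i'$ gives (b). For (a), multiply over $i'\ne i$, and use that $V_i$ is uniform and that $u\sim\sigma_{V_i}$ given $V_i$.
\end{proof}

\subsection{Learning from the Subspaces}\label{sec:across}

The vectors $u$ for which $H_i$ is large form a small subset of the sphere. We show that a small set remains small inside a random subspace. The failure probability is low enough for a union bound over all transcripts.

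\begin{lemma}\label{lem:sampling}
Let $1\le r\le N/100$ be an integer, and let $\sigma(C)\le e^{-42Br}$. A uniform $N$-dimensional subspace $V$ satisfies $\sigma_V(C)\le e^{-r}$ except with probability $e^{-r^2}$.
\end{lemma}

\begin{proof}
Given $V$, draw $w_1,\dots,w_r$ independently from $\sigma_V$. Then $\E_V\sigma_V(C)^r$ is the probability that all of them lie in $C$.

Condition on $w_1,\dots,w_l$, but not on $V$, where $1\le l<r$. Let $U$ be their span. Then $V$ is uniform among the subspaces containing $U$. Hence the law of $w_{l+1}$ is invariant under $O(U)\times O(U^\perp)$, and $\rho=\|P_Uw_{l+1}\|^2$ has law $\mathrm{Beta}(\frac l2,\frac{N-l}2)$. The measure $\sigma$ has the same invariance, with $\rho\sim\mathrm{Beta}(\frac l2,\frac{d-l}2)$. The beta function is decreasing in its second argument, so the density of $w_{l+1}$ with respect to $\sigma$ is at most $(1-\rho)^{-(d-N)/2}$.

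Let $\rho_0=40r/N\le0.4$. Where $\rho\le\rho_0$, this density is at most $e^{d\rho_0}\le e^{41Br}$. By Fact~\ref{fact:cap}, $\Pr[\rho>\rho_0]\le5^re^{-5r}\le e^{-3r}$. Thus $w_{l+1}\in C$ with conditional probability at most $e^{-Br}+e^{-3r}\le e^{-2r}$. The same bound holds for $w_1\sim\sigma$. Therefore $\E_V\sigma_V(C)^r\le e^{-2r^2}$, and Markov's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:across}
Fix a time, an epoch $i$, and $s\in[s_0,dz^{-40}]$. Then
\[
\Pr\bigl[\Q_i(s),\ F_i\le3kBs,\ H_i>400kB^2s\bigr]\le 2e^{-s_0}.
\]
\end{proposition}

\begin{proof}
Let $r=\lceil9kBs\rceil$, so that $r\le N/100$ and $r^2\ge2M$. For each $\Pi$, let $C_\Pi$ be the set of $u$ with $H_i>400kB^2s$. Since $\E_{u\sim\sigma}e^{H_i}=1$, we have $\sigma(C_\Pi)\le e^{-42Br}$. By Lemma~\ref{lem:sampling}, except with probability $e^{M-r^2}\le e^{-s_0}$, the subspace $V_i$ satisfies $\sigma_{V_i}(C_\Pi)\le e^{-r}$ for all $\Pi$.

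Let $\Phi$ be the indicator that $V_i$ has this property, $F_i\le3kBs$, and $u\in C_\Pi$. Apply Lemma~\ref{lem:change}(a). Integrating over the blocks gives the factor $\prod_bL_V(u,A_{i,b})\le e^{F_i}$. Hence $\E[\one_{\Q_i(s)}\Phi]\le e^{2Bs+3kBs-r}\le e^{-s_0}$.
\end{proof}

\subsection{Learning from the Labels}\label{sec:within}

This subsection shows that $F_i$ avoids a wide interval.

\begin{proposition}\label{prop:within}
Fix a time, an epoch $i$, and $s\in[s_0,dz^{-40}]$. The probability that the stream is regular, $\Q_i(s)$ holds, and $3kBs<F_i\le dz^{-37}$ is $O(J\epsilon)$.
\end{proposition}

We drop the index $i$, and write $V=V_i$, $\Gamma=\Gamma_V$ and $L=L_V$. The first task is to attach an estimate $m$ of $u$ to each block, so that $u-m$ is small in every fixed direction. Put $\eta=2\log d/(\epsilon\kappa)=2z^{250}(\log d)/d$.

\begin{lemma}\label{lem:cells}
For every probability measure $\nu$ on the unit sphere of $V$, the sphere has a partition into at most $e^\kappa$ cells with the following property. The cells on which the conditional covariance of $\nu$ is at most $\eta I$ have total mass at least $1-\epsilon$.
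\end{lemma}

\begin{proof}
Call such cells \emph{good}. Start with one cell, and repeat the following round while the cells that are not good have mass more than $\epsilon$. In each such cell of positive mass, choose a direction of variance more than $\eta$. Split the cell into at most $d$ slabs of width at most $\sqrt\eta$ in that direction.

Within each slab, the variance in that direction is at most $\eta/4$. By the law of total variance, a round increases $\E\|\E_{w\sim\nu}[w\mid\text{cell}]\|^2$ by at least $3\eta\epsilon/4$. This quantity is at most $1$, so there are at most $2/(\eta\epsilon)=\kappa/\log d$ rounds.
\end{proof}

\paragraph{Summarizing a block.}
Fix a block $Y=Y_b$ with $n_b$ rows, and let $A=A_b(\Pi)$. Given $(V,\Pi,u)$, its law is
\begin{equation}\label{eq:cond}
\frac{\ell_u(Y)}{L(u,A)}\,\Gamma(dY\mid A).
\end{equation}
Let $\nu_Y$ be the law of $u$ given $(V,\Pi,Y)$. Apply Lemma~\ref{lem:cells} to $\nu_Y$, and index the cells by $\chi\in\{1,\dots,\lfloor e^\kappa\rfloor\}$, allowing empty cells. Taking the directions from a fixed countable dense set makes this construction measurable.

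Fix an orthonormal basis of $V$. To \emph{round} a vector, round its coordinates toward zero to multiples of $d^{-3}$. This moves it by at most $d^{-2}$. For each pair $(Y,\chi)$, define the following.
\begin{itemize}
\item $m$ is the rounded mean of $\nu_Y$ conditioned on cell $\chi$, or $0$ if the cell has mass zero.
\item $a=Ym$, and $a^\sharp$ is $a$ with all entries of absolute value at most $\delta$ set to zero.
\item $h$ and $h^\sharp$ are the roundings of $Y^Ta$ and $Y^Ta^\sharp$ if $\|Y\|\le2\sqrt N$, and are $0$ otherwise.
\item The \emph{summary} is $Z(Y,\chi)=(m,h,h^\sharp)$. It takes at most $d^{5d}$ values.
\end{itemize}
We have $\|m\|\le1$, and on a good cell
\begin{equation}\label{eq:cell}
\E_{w\sim\nu_Y}\bigl[(w-m)(w-m)^T\mid\text{cell }\chi\bigr]\preceq2\eta I .
\end{equation}

Let $A(\chi,Z)=\{Y\in A: Z(Y,\chi)=Z\}$. For each $\chi$, these sets partition $A$. The \emph{actual} $\chi$ is the index of the cell containing $u$, and the actual $Z$ is the corresponding summary. Unless we say otherwise, $m,a,a^\sharp,h,h^\sharp$ refer to the actual values. Put
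\[
\lambda=\log L(u,A),\qquad \lambda'=\log L(u,A(\chi,Z)),\qquad
\Psi=\Bigl(1-\frac4k\Bigr)\frac{\|a^\sharp\|^2}2+k^{3/2}\delta\|a\|^2 .
\]
Thus $\lambda'$ is the log-likelihood ratio of the block once its summary is added to the transcript. Note that $\lambda'\le s_0$ and $\Psi\ge0$.

\begin{lemma}\label{lem:easy}
Except with probability $O(\epsilon)$, we have $\lambda\le\lambda'+2\kappa$ and, if $\|Y\|\le2\sqrt N$, the vector $w=u$ satisfies
\begin{equation}\label{eq:linear}
|m\cdot(w-m)|\le\epsilon,\qquad |a\cdot(Yw-a)|\le\kappa,\qquad |a^\sharp\cdot(Yw-a)|\le\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $(V,\Pi,u)$. By \eqref{eq:cond}, a given pair $(\chi,Z)$ is the actual one with probability at most $e^{\lambda'-\lambda}\,\Gamma(A(\chi,Z)\mid A)$, where $\lambda'$ is computed from that pair. Summing over the pairs with $\lambda'<\lambda-2\kappa$ gives at most $e^{\kappa-2\kappa}$.

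Next condition on $(V,\Pi,Y)$ and the actual cell, which is good except with probability $\epsilon$. The quantities in \eqref{eq:linear} are the inner products of $u-m$ with $m$, $Y^Ta$ and $Y^Ta^\sharp$. These vectors have norms at most $1$, $d$ and $d$, since $4N\le d$. By \eqref{eq:cell} and Markov's inequality, each bound fails with probability at most $2\eta/\epsilon^2\le\epsilon$.
\end{proof}

The next lemma is the main use of the memory bound.

\begin{lemma}\label{lem:block}
Except with probability $O(\epsilon)$, if the stream is regular and $\|m\|\le\delta$, then $\lambda'\le\Psi+8\kappa$.
\end{lemma}

We first describe the idea. Suppose that the bound fails for a noticeable part of a good cell. Then we can choose many vectors $w$ in that cell, one after another, for which $w-m$ is nearly orthogonal to the earlier choices. Each gives fresh evidence, worth a factor $e^\kappa$, that $Y$ is not Gaussian. After about $2M/\kappa$ choices, the evidence outweighs the number of possible transcripts.

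\begin{proof}
Fix $V$, and fix arbitrary values of $\Pi$, $\chi$ and $Z$. This fixes $m$ and $A'=A(\chi,Z)$. We regard $a=Ym$, $a^\sharp$ and $\Psi$ as functions of an arbitrary block $Y$. For $Y\in A'$, call $w$ a \emph{violator} if it lies in cell $\chi$ of $\nu_Y$, satisfies \eqref{eq:linear}, and
\[
\|Y\|\le2\sqrt N,\qquad\|m\|\le\delta,\qquad\|Yw\|^2\ge n_b-\kappa,\qquad\log L(w,A')>\Psi+8\kappa .
\]
By Lemma~\ref{lem:easy}, it suffices to show that $u$ is a violator for the actual values with probability $O(\epsilon)$.

\medskip\noindent\emph{Step 1: a test.}
Let $\theta=a-(1-4/k)a^\sharp$. Define a probability density on $\R^{n_b}$ by
\[
\psi_\theta(\xi)=\prod_l\psi(\xi_l)\,e^{\theta_l\xi_l-\Lambda(\theta_l)} .
\]
Let $U\subseteq V$ be a subspace containing $m$, let $w\in V\setminus U$ be a unit vector, and put $\rho=\|P_Uw\|^2$. Under $\Gamma$ and given $YP_U$, the vector $Yw$ is Gaussian with mean $YP_Uw$ and covariance $(1-\rho)I$. Call its density $\varphi_{U,w}$, and set
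\[
X_{U,w}(Y)=\psi_\theta(Yw)/\varphi_{U,w}(Yw).
\]
For $w\in U$, set $X_{U,w}=0$. Since $\theta$ is determined by $YP_U$,
\begin{equation}\label{eq:mart}
\E_\Gamma[X_{U,w}\mid YP_U]\le1 .
\end{equation}

We claim that if $w$ is a violator and $\|P_U(w-m)\|\le\epsilon$, then
\begin{equation}\label{eq:evidence}
X_{U,w}(Y)\ge e^{4\kappa}\,\ell_w(Y)/L(w,A').
\end{equation}
Write $\xi=Yw$ and $Q=\|\xi-YP_Uw\|^2$. As $P_Uw=m+P_U(w-m)$, we have $\rho\le(\delta+\epsilon)^2\le\delta$. Also $\|\xi-a\|\le4\sqrt N$ and $\|YP_U(w-m)\|\le2\epsilon\sqrt N$. Using $16N\epsilon\le\kappa$ and \eqref{eq:linear},
\[
Q\ge\|\xi-a\|^2-\kappa=\|\xi\|^2-\|a\|^2-2a\cdot(\xi-a)-\kappa\ge\|\xi\|^2-\|a\|^2-3\kappa .
\]
In particular, $n_b-Q\le\|a\|^2+4\kappa$. Since $-\log(1-\rho)\le\rho/(1-\rho)$,
\[
\log\frac{\varphi_{U,w}(\xi)}{\varphi(\xi)}
\le\frac{\|\xi\|^2-Q}2+\frac{\rho\,(n_b-Q)}{2(1-\rho)}
\le\Bigl(\frac12+\delta\Bigr)\|a\|^2+2\kappa .
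\]
By \eqref{eq:linear}, $\theta\cdot\xi\ge\theta\cdot a-2\kappa$. Therefore
\[
\log\frac{\ell_w(Y)}{X_{U,w}(Y)}\le\sum_l\Bigl(\frac{a_l^2}2-\theta_la_l+\Lambda(\theta_l)\Bigr)+\delta\|a\|^2+4\kappa .
\]
Now apply \eqref{eq:mgf}. If $|a_l|\le\delta$, then $\theta_l=a_l$ and the $l$th term is at most $k^{3/2}\delta a_l^2/6$. Otherwise $\theta_l=4a_l/k$ and the term is at most $(1-4/k)a_l^2/2$. As $k^{3/2}\ge8$, the right side is at most $\Psi+4\kappa$. This is less than $\log L(w,A')-4\kappa$, which proves \eqref{eq:evidence}.

\medskip\noindent\emph{Step 2: repeating the test.}
Let $\pi$ be the law of $u$ given $V$, $\Pi$ and the event $Y\in A'$. By \eqref{eq:cond}, the joint law of $(u,Y)$ under this conditioning is
\begin{equation}\label{eq:joint}
\mu_Y(dw)\,\Gamma(dY\mid A'),\qquad\text{where}\quad\mu_Y(dw)=\frac{\ell_w(Y)}{L(w,A')}\,\pi(dw).
\end{equation}
So $\mu_Y$ is proportional to $\nu_Y$. Call cell $\chi$ \emph{light} if its $\mu_Y$-mass is below $e^{-2\kappa}$. Call $Y\in A'$ \emph{exceptional} if cell $\chi$ is good and not light, and violators make up at least a $2\epsilon$-fraction of its mass.

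Let $j=\lceil2M/\kappa\rceil\le3dz^{-824}$. Suppose that $Y$ is exceptional, $m\in U$ and $\dim U\le j$. By \eqref{eq:cell}, the fraction of the cell on which $\|P_U(w-m)\|>\epsilon$ is at most $2j\eta/\epsilon^2\le12z^{-324}\log d\le\epsilon$. So \eqref{eq:evidence} applies on a set of $\mu_Y$-mass at least $\epsilon e^{-2\kappa}$, and
\begin{equation}\label{eq:gain}
\E_{w\sim\pi}X_{U,w}(Y)\ge e^{4\kappa}\epsilon e^{-2\kappa}\ge e^\kappa .
\end{equation}

Draw $w_1,\dots,w_j$ independently from $\pi$, which does not depend on $Y$. Let $U_l=\mathrm{span}(m,w_1,\dots,w_{l-1})$ and
\[
X(Y)=\E_{w_1,\dots,w_j}\prod_{l=1}^jX_{U_l,w_l}(Y).
\]
The $l$th factor is determined by $YP_{U_{l+1}}$, so \eqref{eq:mart} gives $\E_\Gamma X\le1$. On the other hand, integrating over $w_j,\dots,w_1$ in turn and using \eqref{eq:gain} gives $X(Y)\ge e^{j\kappa}\ge e^{2M}$ for exceptional $Y$. The exceptional blocks thus have $\Gamma$-measure at most $e^{-2M}$.

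\medskip\noindent\emph{Step 3: the union bound.}
For fixed $V$, there are at most $e^{M+\kappa}d^{5d}\le e^{3M/2}$ triples $(\Pi,\chi,Z)$. Given $V$, the true block has density at most $e^{s_0}$ with respect to $\Gamma$. It is therefore exceptional for some triple with probability at most $e^{s_0-M/2}$.

Given $(V,\Pi)$, equation \eqref{eq:joint} shows that the actual cell is light with probability at most
\[
\sum_{\chi,Z}\Pr[Y\in A(\chi,Z)\mid V,\Pi]\;e^{-2\kappa}\le e^{-\kappa}.
\]
The actual cell fails to be good with probability at most $\epsilon$. In the remaining case, given $(V,\Pi,Y)$ and the actual cell, $u$ is a violator with probability less than $2\epsilon$.
\end{proof}

\paragraph{Combining the blocks.}
We restore the block index, and add the summaries to the transcript one at a time. Put $K=2Bs$ and
\[
W_r=2K+\sum_{b\le r}(\lambda_b')^++\sum_{b>r}\lambda_b^+\qquad(0\le r\le J).
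\]
Thus $W_0=F_i+2K$ and $W_{r+1}\le W_r+s_0$. The next lemma says that correlation with $u$ must be paid for in likelihood. The constant $N/2$ in it is important, because our margin is only the factor $1-4/k$ in $\Psi$.

\begin{lemma}\label{lem:price}
Let $\omega\in V$ be a unit vector determined by $V$, $\Pi$ and $(\chi_b,Z_b)_{b\le r}$. Then
\[
\Pr\bigl[\Q_i(s),\ \tfrac N2(\omega\cdot u)^2>W_r\bigr]\le e^{-\kappa}.
\]
\end{lemma}

\begin{proof}
The indicator of the event $\frac N2(\omega\cdot u)^2>W_r$ is at most
\[
\Phi=\sum_{(\chi_b,Z_b)_{b\le r}}\exp\bigl(\tfrac N2(\omega\cdot u)^2-W_r\bigr)\prod_{b\le r}\one\{Y_b\in A_b(\chi_b,Z_b)\},
\]
where in each term $\omega$ and $W_r$ are computed from the summation variables. Apply Lemma~\ref{lem:change}(a). Integrating the indicators times $\prod_b\ell_u(Y_b)$ over the blocks gives
\[
\exp\Bigl(\sum_{b\le r}\lambda_b'+\sum_{b>r}\lambda_b\Bigr)\prod_{b\le r}\Gamma\bigl(A_b(\chi_b,Z_b)\mid A_b\bigr).
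\]
The exponential is at most $e^{W_r-2K}$, so $W_r$ cancels. By Fact~\ref{fact:cap}, the average over $u$ then contributes at most $N+1$. The products of conditional measures sum to at most $e^{J\kappa}$. The probability is thus at most $(N+1)e^{K-2K+J\kappa}\le e^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:within}]
Assume that the stream is regular, $\Q_i(s)$ holds, and $F_i\le dz^{-37}$. We discard two kinds of events, of total probability $O(J\epsilon)$. The first are the failure events of Lemmas~\ref{lem:easy} and~\ref{lem:block}, for every block. The second are the events of Lemma~\ref{lem:price}, for every $1\le r\le J$ and for the directions of $m_r$, $\sum_{b\le r}h_b$ and $\sum_{b\le r}h_b^\sharp$. (Assign any fixed direction to the zero vector.) The rest of the argument is deterministic.

We show by induction on $r$ that
\begin{equation}\label{eq:ind}
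W_r\le\frac k2\Bigl(3K+\sum_{b>r}\lambda_b^+\Bigr)\qquad\text{and}\qquad\|m_b\|\le\delta\quad\text{for all }b\le r .
\end{equation}
This is clear for $r=0$. Suppose that it holds for $r-1$. Then $W_{r-1}\le200dz^{-36}$, and so $W_r\le W_{r-1}+s_0\le dz^{-35}$. Put $x=\sqrt{2W_r/N}\le z^{-17}$.

By \eqref{eq:linear}, $\|m_r\|^2-\epsilon\le m_r\cdot u\le x\|m_r\|$. Hence $\|m_r\|\le x+\sqrt\epsilon\le\delta$.

Next let $E=\sum_{b\le r}\|a_b\|^2$. By \eqref{eq:linear} and (R1), allowing for rounding,
\[
E-2J\kappa\le\sum_{b\le r}h_b\cdot u\le x\Bigl\|\sum_{b\le r}h_b\Bigr\|\le3zx\sqrt{dE}+1\le\frac E2+\frac92z^2dx^2+1 .
\]
Thus $E\le6J\kappa+18z^2(d/N)W_r\le20z^2BW_r$.

It follows that the vectors $a_b^\sharp$ with $b\le r$ have at most $E/\delta^2\le dz^{-22}$ nonzero entries in total. Let $E^\sharp=\sum_{b\le r}\|a_b^\sharp\|^2$. Since $a_b^\sharp\cdot a_b=\|a_b^\sharp\|^2$, the same argument with (R2) in place of (R1) gives
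\[
E^\sharp-2J\kappa\le x\sqrt{(1+1/k)NE^\sharp}+1\le\frac{E^\sharp}2+\Bigl(1+\frac1k\Bigr)W_r+1 .
\]
So $E^\sharp/2\le(1+1/k)W_r+3J\kappa$.

We now sum the bound of Lemma~\ref{lem:block} over $b\le r$. Since $20k^{3/2}\delta z^2B\le1/k$ and $11J\kappa\le K$,
\[
\sum_{b\le r}(\lambda_b')^+\le\Bigl(1-\frac4k\Bigr)\Bigl(1+\frac1k\Bigr)W_r+\frac{W_r}k+11J\kappa\le\Bigl(1-\frac2k\Bigr)W_r+K .
\]
Substituting this into the definition of $W_r$ and rearranging proves \eqref{eq:ind}.

Finally, take $r=J$. By Lemma~\ref{lem:easy},
\[
F_i\le\sum_b(\lambda_b')^++2J\kappa\le W_J\le\tfrac32kK=3kBs .\qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:final}

The algorithm reads $pB$ epochs in all, counted with repetition. Let $s_l=(400kB^2)^ls_0$. By \eqref{eq:budget}, $s_l\le dz^{-40}$ for $l\le pB$. For each $0\le l<pB$, apply Propositions~\ref{prop:across} and~\ref{prop:within} after every step of the $(l+1)$st reading, to the epoch being read and with $s=s_l$. By Lemma~\ref{lem:regular} and a union bound, the stream is regular and none of these events occurs, except with probability $o(1)+O(pBJ^2\epsilon)=o(1)$.

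In that case we claim that all epochs are $s_l$-quiet after $l$ readings. This holds for $l=0$. Suppose that it holds for $l$, and that epoch $i$ is read next. Then $\Q_i(s_l)$ holds throughout this reading, and at its start $F_i\le s_l\le3kBs_l$. If $F_i\le3kBs_l$ before a step, then after the step
\[
F_i\le3kBs_l+s_0\le dz^{-37}.
\]
Proposition~\ref{prop:within} then shows that in fact $F_i\le3kBs_l$. So this bound holds at the end of the reading, and Proposition~\ref{prop:across} gives $H_i\le s_{l+1}$. The claim follows.

The final transcript $\Pi$ determines the output. Let $C_\Pi$ be the set of unit vectors having inner product at least $\sqrt3/2$ with some output. By Fact~\ref{fact:cap}, $\sigma(C_\Pi)\le e^{d/4-3d/8}$. By Lemma~\ref{lem:change}(b),
\[
\Pr[u\in C_\Pi]\le o(1)+\exp\bigl(2Bdz^{-40}-d/8\bigr)=o(1).
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Conclusions}

We have shown that, for adversarially ordered data and $d^{2-\gamma}$ bits of memory, the number of sweeps needed for the guarantee of~\cite{DKK20} must grow with the dimension. This remains true with more samples, longer lists, and unlimited computation on each point.

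Two questions remain. The first is whether $O(\log d)$ passes and near-linear memory give dimension-free error for fixed $\alpha$, which would make our bound tight. The second is whether the factor $\log(1/\alpha)$ in the denominator is necessary. It enters our proof through the margin $1-4/k$ in Lemma~\ref{lem:block}, and we know of no algorithm that exploits it.

\appendix

\section{Properties of the Hard Stream}\label{app}

In this appendix, ``with high probability'' means with probability $1-o(1)$.

\begin{proof}[Proof of Lemma~\ref{lem:legal}]
Call a row \emph{high} if its label has $\zeta>0$. After scaling, a high row of epoch $i$ has the Gaussian law $D_i$ with mean $Ru$ and covariance $(B/676)\Sigma_i$, where
\[
R=\frac1{26}\sqrt{\frac{(B-1)(1-\beta)}\beta}\ge\frac{\sqrt{B/\alpha}}{400},
\qquad
\Sigma_i=P_{V_i\cap u^\perp}+\frac{uu^T}B .
\]
Here we used $B\ge16$ and $(1-\beta)/\beta\ge1/(201\alpha)$.

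In coordinates on $u^\perp$, realize $V_i\cap u^\perp$ as the column span of a $(d-1)\times(N-1)$ standard Gaussian matrix $G_i$, independently for each $i$. By Fact~\ref{fact:gauss}, with high probability all singular values of every $G_i$ are at least $\sqrt d/2$, and $\|[G_1\cdots G_B]\|\le3\sqrt d$. Then $P_{V_i\cap u^\perp}\preceq(4/d)G_iG_i^T$, and so
\begin{equation}\label{eq:sum}
\textstyle\sum_i\Sigma_i\preceq36I .
\end{equation}
Condition on $u$ and on subspaces satisfying \eqref{eq:sum}. Let $t_i$ be the number of high rows in epoch $i$, and let $t=\sum_it_i$. In both cases below $\alpha n'\ge d$. By Chernoff bounds, with high probability $t_i=(1+o(1))\beta n'/B$ for all $i$.

\emph{Case 1: $n\le dz^2$.} Take $n'=n$ and $D=\frac1B\sum_iD_i$. This distribution has mean $Ru$ and, by \eqref{eq:sum}, covariance at most $I$. Generate $\lceil\alpha n\rceil$ samples from $D$ as follows. For each sample, choose $i$ uniformly and take the next unused high row of epoch $i$, or a fresh sample from $D_i$ if none is left. These samples are i.i.d.\ from $D$. Since $\beta=1.005\alpha$, with high probability no fresh sample is needed. In that event the adversary completes the samples to the hard stream.

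\emph{Case 2: $n>dz^2$.} Take $n'=\lceil2d/\alpha\rceil$, so that $n/n'\ge z/3$. Let $D$ be uniform on the scaled high rows. With high probability, $N\le t_i\le2t/B$ for all $i$. By Fact~\ref{fact:gauss}, a $t_i\times N$ standard Gaussian matrix has squared norm at most $9t_i$, except with probability $e^{-t_i/2}$. So with high probability
\[
\E_{x\sim D}(x-Ru)(x-Ru)^T\preceq\frac1t\sum_i9t_i\cdot\frac B{676}\Sigma_i\preceq\frac{18\cdot36}{676}I\preceq I .
\]
Then $D$ has covariance at most $I$ and mean within distance $1$ of $Ru$. Condition on the stream, and draw $\lceil\alpha n\rceil$ i.i.d.\ samples from $D$. The number of copies of each high row is binomial with mean $\lceil\alpha n\rceil/t\le n/(1.003n')$. By Chernoff bounds, all these numbers are at most $\lfloor n/n'\rfloor$, except with probability $n'e^{-\Omega(z)}=o(1)$. The adversary can then complete the samples to the repeated and padded stream.
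\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The matrix of an epoch is $G+\xi u^T$, where $\xi$ is its vector of labels and the rows of $G$ are standard Gaussians in $V_i\cap u^\perp$.

A label has fourth moment $O(k)$. By Chebyshev's inequality, the squared norm of the labels of every block is within $\kappa$ of its number of rows, except with total probability $O(nk/\kappa^2)=O(z^{253}/d)=o(1)$. This gives (R3), and also $\|\xi\|^2\le n/B+1+J\kappa\le dz^2$. By Fact~\ref{fact:gauss}, with high probability $\|G\|\le2z\sqrt d$ in every epoch. This gives (R1).

For (R2), with high probability every label has absolute value at most $\sqrt k+\log d\le z$. There are at most $\exp(2dz^{-22}\log d)$ sets $T$ of at most $dz^{-22}$ rows. By Fact~\ref{fact:gauss} with $x=z^{-10}\sqrt d$ and a union bound, with high probability $\|G_T\|\le\sqrt N+2z^{-10}\sqrt d$ for every such set within an epoch. Since $\|\xi_T\|\le z^{-10}\sqrt d$, the rows in $T$ form a matrix of norm at most $\sqrt N+3z^{-10}\sqrt d\le\sqrt{(1+1/k)N}$.
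\end{proof}

\end{document}
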